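# Memory of the Initialization in the Expectation-Maximization Relaxed Method for Privacy Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy funnel (PF) seeks an informative release of data $X$ that reveals little about a secret $S$. The Alternating Expectation Minimization (AEM) algorithm of Chen et al. treats this non-convex problem by closed-form updates, and the best of several trials is kept. In this paper, we ask how much of its output is decided by its initial point. We show that every iterate solves an entropy-regularized linear program whose objective is the logarithm of that point. Using this structure, we construct sources on which a deterministic release leaks nothing, while every iterate of randomly initialized AEM leaks almost half a bit or more. The gap persists with $e^{\Omega(|\mathcal X|)}$ output letters and $e^{\Omega(|\mathcal X|)}$ restarts. It needs no complexity assumption, and it holds for uniform, Dirichlet and Gaussian-logit starts under all step sizes and multiplier schedules. We also prove a lower bound for every fixed secret alphabet, and show that the exponent in our main bound is tight up to a logarithmic factor for the family of reachable mechanisms.

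## I. Introduction

Data that are worth publishing are often correlated with facts that should stay private. In the privacy funnel [1], data $X$ and a secret $S$ have a known joint law, and a release $Y$ is generated from $X$ alone. One solves

$$\min_{P_{Y|X}} I(S;Y)\quad\text{s.t.}\quad I(X;Y)\ge R.\tag{1}$$

The minimum is attained with at most $|\mathcal X|+1$ output letters [2], but the problem is not convex.

Several solvers are available. Greedy merging [1] searches only deterministic releases. Douglas-Rachford splitting [3] and a difference-of-convex method [4] allow randomized releases and come with local guarantees. Chen et al. [5] derived the AEM algorithm, whose multiplicative updates resemble the Blahut-Arimoto iteration. In practice, non-convexity is handled by repetition. The synthetic experiment in [5] keeps the best of 30 trials with $|\mathcal X|+1$ letters, and [4] restarts from matrices with normalized uniform entries. The theory of over-parameterized models [6] suggests adding output letters as a second remedy.

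On the negative side, Bruno and Vaccaro [7] proved that, unless P = NP, no polynomial-time algorithm approximates (1) within $1/(4|\mathcal X|^2)$ bits. Their result covers all algorithms, but its gap vanishes. It leaves open whether either remedy brings AEM close to the optimum.

We answer this by determining what AEM retains from its initial point. The algorithm adapts only the law $P_{S,Y}$ and one temperature parameter, and the initial point decides everything else (Theorem 1). Our main result is that both remedies can fail by almost half a bit, even at exponential scale (Theorem 2). For a fixed secret alphabet, reaching an exact optimum can require order $|\mathcal X|^{|\mathcal S|}$ letters (Theorem 3). Theorem 4 gives a complementary upper bound.

That multiplicative updates stay in an exponential family is a classical principle, familiar from iterative scaling [8], [9] and from the implicit bias of mirror descent [10]. In AEM the initial point is also raised to a growing power. Our probabilistic analysis adapts the argument of Dyer, Frieze and McDiarmid [11] for linear programs with random costs.

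## II. Problem Formulation

Let $K=|\mathcal S|$, $M=|\mathcal X|$, $N=|\mathcal Y|$ and $0<R<H(X)$. Logarithms are natural, and $P_X,P_S$ are positive. Following [5], write $p_i=P_X(i)$ and $s_{ki}=P_{S|X}(k|i)$.

A *mechanism* is a joint law $u=(u_{ij})$ of $(X,Y)$ with row sums $p_i$. It is *feasible* if $I(X;Y)\ge R$. Put

$$r_j=\sum_i u_{ij},\qquad w_{ij}=u_{ij}/r_j,\qquad v_{kj}=\sum_i s_{ki}u_{ij}.$$

For any $M\times N$ array $x$, let $\mathcal Ax$ be the list of all sums $\sum_jx_{ij}$ and $\sum_is_{ki}x_{ij}$. Thus $\mathcal Au=(P_X,P_{S,Y})$. Angle brackets denote the entrywise inner product.

After substitution of its E-step, one AEM iteration reads

$$u^+_{ij}=p_i\,\frac{r_jw_{ij}^{\lambda}e^{\phi_{ij}}}{\sum_{j'}r_{j'}w_{ij'}^{\lambda}e^{\phi_{ij'}}},\qquad \phi_{ij}=\log u_{ij}-\sum_ks_{ki}\log v_{kj}.\tag{2}$$

Here $\lambda$ is the least nonnegative number with $\langle u^+,\log w\rangle\ge R-H(X)$. This is the root prescribed in [5] whenever that root is nonnegative. By Gibbs' inequality, $u^+$ is feasible.

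The multiplier exists whenever $u$ is positive and feasible. Indeed, as $\lambda\to\infty$, the left side tends to $\sum_ip_i\max_j\log w_{ij}$. This exceeds $\langle u,\log w\rangle\ge R-H(X)$, because the columns of $w$ are not all equal.

The update preserves zeros, so we consider positive starts

$$u^{(0)}_{ij}=p_i\,e^{c_{ij}}\Big/\sum_{j'}e^{c_{ij'}}.\tag{3}$$

We call the start *log-concave* if the $c_{ij}$ are i.i.d. with a log-concave density. This includes normalized uniform entries, symmetric Dirichlet rows with any parameter, and Gaussian logits with any variance.

## III. The Reachable Family and Its Linear Program

### A. Closed Form of the Iterates

Define the *reachable family* $\mathcal F(c)$ as the set of all mechanisms of the form

$$\log u_{ij}=\Lambda c_{ij}+\alpha_i+\sum_ks_{ki}\beta_{kj},\qquad \Lambda>0.\tag{4}$$

**Lemma 1.** *The $n$-th AEM iterate belongs to $\mathcal F(c)$, with exponent $\Lambda_n=\prod_{l=1}^n(1+\lambda^{(l)})$. Moreover, every $u$ of the form (4) satisfies*

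$$\langle x-x',\log u\rangle=\Lambda\langle x-x',c\rangle\qquad\text{whenever }\mathcal Ax=\mathcal Ax'.\tag{5}$$

*Proof.* Up to a term depending only on $i$, (2) gives

$$\log u^+_{ij}=(1+\lambda)\log u_{ij}+\sum_ks_{ki}\big((1-\lambda)\log r_j-\log v_{kj}\big),$$

where we used $\sum_ks_{ki}=1$. The first claim follows by induction. In (5), the terms containing $\alpha$ and $\beta$ cancel. ∎

The same calculation applies to exponentiated gradient descent on $\Phi(P_{S,Y})-\lambda I(X;Y)$, for any differentiable $\Phi$ and $\lambda\ge0$. A step of size $\eta$ multiplies $\Lambda$ by $1+\eta\lambda$. Changing the step size, the multiplier or $R$ during a run therefore never leaves $\mathcal F(c)$.

By contrast, one step of the information bottleneck iteration [12] produces the form (4) with $\Lambda=0$.

### B. Characterization of the Limit Points

**Theorem 1.** *Consider an AEM run from (3).*

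1. *The iterate $u^{(n)}$ is the unique maximizer of $\langle c,x\rangle+H(x)/\Lambda_n$ subject to $x\ge0$ and $\mathcal Ax=\mathcal Au^{(n)}$.*
2. *If $\Lambda_n$ is bounded, then the leakages $I_n(S;Y)$ are summable.*
3. *Otherwise, every limit point $u^\star$ maximizes $\langle c,x\rangle$ subject to $x\ge0$ and $\mathcal Ax=\mathcal Au^\star$. For almost every $c$, it has at most $M+K(N-1)$ nonzero entries.*

*Proof.* By (5), the objective in part 1 at $u^{(n)}$ exceeds its value at $x$ by $D(x\|u^{(n)})/\Lambda_n$.

Part 2 follows from the estimate

$$\sum_{n\ge1}\frac{I_n(S;Y)}{\Lambda_n}\le R+D\big(p\otimes r^{(0)}\,\|\,u^{(0)}\big),\tag{6}$$

which is proved in Appendix A.

In part 3, $\Lambda_n$ increases to infinity. By part 1, $u^{(n)}$ solves its linear program within $\log(MN)/\Lambda_n$. The value of this program is continuous in its feasible right-hand sides, so $u^\star$ is optimal.

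The map $\mathcal A$ has rank at most $M+K(N-1)$. A larger support would contain the support of a circuit $x$, that is, a nonzero kernel vector with minimal support. Both $u^\star\pm\epsilon x$ would satisfy the constraints for small $\epsilon$, forcing $\langle c,x\rangle=0$. There are finitely many circuits up to scaling, so this restricts $c$ to a null set. ∎

Thus, unless it approaches perfect privacy, AEM selects among the mechanisms with its final $P_{S,Y}$ one that agrees best with the initial noise.

## IV. A Half-Bit Gap under Random Initialization

### A. Construction and Main Result

Fix $\gamma\in(0,1/10)$ and integers $m\ge2$, $t\ge1$. Let $d=\lceil4\gamma^{-2}\log m\rceil$. Choose words $\chi_1,\dots,\chi_m\in\{\pm1\}^d$ with

$$|\langle\chi_z,\chi_{z'}\rangle|\le\gamma d\qquad(z\ne z').$$

Such words exist, since random words fail with probability at most $m(m-1)e^{-\gamma^2d/2}<1$ by Hoeffding's inequality.

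Let $X=(G,Z,B)$ be uniform on $[t]\times[m]\times\{\pm1\}$. We regard $X$ as a group label $G$ together with the word $B\chi_Z$. The secret is the group and one random coordinate of the word:

$$S=(G,T,W),\qquad W=B\chi_Z(T),$$

where $T$ is uniform on $[d]$ and independent of $X$. Hence $M=2tm$ and $K=2td$.

Set $R=\log m$. The release $Y=Z$ is feasible and independent of $S$, so the value of (1) is zero.

**Theorem 2.** *There are $a=a(\gamma)>0$ and $m_0=m_0(\gamma)$ with the following property. Let $m\ge m_0$, $t\ge1$ and $m\le N\le m^{1+at}$. For every log-concave start, with probability at least $1-m^{-aM}$, all feasible mechanisms in $\mathcal F(c)$ satisfy*

$$I(S;Y)\ge\tfrac12\log2-3\gamma.$$

*In particular, this holds for all AEM iterates $u^{(n)}$ with $n\ge1$, and for their limit points.*

By a union bound, $m^{aM/2}$ restarts all fail with probability at least $1-m^{-aM/2}$. The allowed number of letters is $me^{\Omega(K)}$, which has two notable cases.

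- For fixed $m$ and growing $t$, it is $e^{\Omega(M)}$.
- For a large fixed $t$ and growing $m$, it exceeds any prescribed power of $M$, while $K=O(\log M)$.

For comparison, pair the $2m$ words in any way that avoids opposite words, and release the index of the pair. This is feasible and leaks at most $\frac{1+\gamma}2\log2$. Up to $O(\gamma)$, AEM does no better than such a blind pairing.

Feasible starts are covered by the theorem. For $N\ge M$, scaling $c$ up makes (3) approach a uniformly random map. Such a map has $\mathbb E\,H(X|Y)\le\log(1+M/N)\le\log2$, whereas feasibility asks only for $H(X|Y)\le\log(2t)$. Scaling does not change $\mathcal F(c)$.

In the proof we use the parameters

$$L=\lceil\gamma^{-2}\rceil,\quad C=\max\{L,e^{1/\gamma}\},\quad \delta=\frac{\gamma}{4C},\quad a=\frac{\delta^2}{32},\quad h=L\Big\lfloor\frac{\delta m}{L}\Big\rfloor.$$

We take $m_0$ large enough that $h\ge\delta m/2$.

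### B. Low Leakage Requires Heavy Pairs

For a positive mechanism, say that $z$ is *heavy at* $(g,j)$ if

$$P(Z=z,B=b\mid G=g,Y=j)\ge1/L\qquad\text{for both }b=\pm1.$$

Let $\pi$ be the probability that some $z$ is heavy at $(G,Y)$.

**Lemma 2.** *Every positive feasible mechanism satisfies $I(S;Y)\ge\frac12\log2-2\gamma-\pi/2$.*

*Proof.* Fix $(g,j)$ and let $\omega$ be the posterior law of the word. For a word $x$, the words agreeing with $x$ at coordinate $T$ have total mass

$$(1-\theta)\,\omega_x+\theta\,(1-\omega_{-x}).$$

Here $\theta=\theta(x,T)$ is the $\omega$-fraction of the words other than $\pm x$ that agree with $x$ at $T$. Near-orthogonality gives $\mathbb E_T\theta\ge(1-\gamma)/2$. By convexity of $-\log$ and the inequality $\omega_x\le1-\omega_{-x}$,

$$H(W\mid T,G=g,Y=j)\le\frac{1+\gamma}2H(\omega)+\frac12\Psi,\qquad \Psi=\sum_x\omega_x\log\frac1{1-\omega_{-x}}.$$

The inequality $-\log(1-y)\le y/\sqrt{1-y}$ gives

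$$\Psi\le\sum_x\omega_{-x}\sqrt{\omega_x}\le1.$$

An opposite pair with masses $y\ge y'$ contributes at most $2y\sqrt{y'}$ to this sum. Hence $\Psi\le2\gamma$ if no $z$ is heavy. Averaging over $(g,j)$ yields

$$H(W|T,G,Y)\le\frac{1+\gamma}2H(X|G,Y)+\gamma+\frac\pi2.$$

Feasibility gives $H(X|G,Y)\le\log2+I(G;Y)$. Therefore

$$I(S;Y)=I(G;Y)+\log2-H(W|T,G,Y)\ge\frac{1-\gamma}2\big(\log2+I(G;Y)\big)-\gamma-\frac\pi2,$$

which implies the claim. ∎

### C. Heavy Pairs Are Rarely Reachable

We need an exponential-moment form of the inequality in [11]. It is proved in Appendix B.

**Lemma 3.** *Let $A$ be a real matrix of rank at most $D$, and let $\hat x$ have entries in $[0,\tau]$. Let $E$ have i.i.d. exponential entries of mean one. Then $z^\star=\min\{\langle E,x\rangle:x\ge0,\ Ax=A\hat x\}$ satisfies*

$$\mathbb E\,e^{z^\star/(2\tau)}\le2^D.$$

For a set $J$ of output letters, an *$h$-matching into $J$* is a set of pairs $(z_l,j_l)$, $l\le h$, with distinct $z_l\in[m]$ and distinct $j_l\in J$. It is *heavy in group $g$* if each $z_l$ is heavy at $(g,j_l)$.

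**Lemma 4.** *Let $m\ge m_0$, $g\in[t]$ and $|J|=m$. There is an event $\mathcal E(g,J)$ of probability at most $m^{-h/4}$, determined by the rows of $c$ in group $g$, outside which no $u\in\mathcal F(c)$ has an $h$-matching into $J$ that is heavy in group $g$.*

*Proof.* Let $F$ be the distribution function of $c_{ij}$. Both $F$ and $1-F$ are log-concave, because the density is [13]. The variables $E_{ij}=-\log F(c_{ij})$ are exponential with mean one. Put $\zeta=m^{-8/9}$. We define $\mathcal E(g,J)$ as the union of two events.

*1) Existence of competitors.* For $h$-element sets $Z'\subseteq[m]$ and $J'\subseteq J$, let $\hat x$ equal $1/(2h^2)$ on the block

$$(\{g\}\times Z'\times\{\pm1\})\times J',$$

and zero elsewhere. Cut $Z'$ into $L$ consecutive parts of equal size. Let $Q(Z',J')$ consist of the arrays $x'\ge0$ on this block that satisfy $\mathcal Ax'=\mathcal A\hat x$ and give mass $1/(Lh)$ to each part in each column of $J'$.

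This polytope contains $\hat x$ and is defined by at most $h(2+2d+L)$ equations. Let $\mathcal E_1$ be the event that $\min_{x'\in Q(Z',J')}\langle E,x'\rangle>\zeta$ for some $Z',J'$. Lemma 3 and Markov's inequality give

$$\Pr(\mathcal E_1)\le4^m\,2^{h(2+2d+L)}\,e^{-h^2\zeta}.$$

*2) Absence of exceptional matchings.* An $h$-matching determines $2h$ entries $((g,z_l,\pm1),j_l)$. Let $\mathcal E_2$ be the event that, for some $h$-matching into $J$, the product of $1-F(c_{ij})$ over these entries is at most $\zeta^{2h}$.

There are at most $4^mm^h$ matchings, and a uniform variable $U$ on $[0,1]$ has $\mathbb EU^{-3/4}=4$. Hence

$$\Pr(\mathcal E_2)\le4^mm^h(4\zeta^{3/4})^{2h}=4^m(16m^{-1/3})^h.$$

Since $\delta m/2\le h\le m$ and $d=O_\gamma(\log m)$, the two bounds sum to at most $m^{-h/4}$ for large $m_0$.

*3) Comparison.* Suppose that $\mathcal E_1$ fails and that some $u\in\mathcal F(c)$ has a heavy $h$-matching, with vertex sets $Z',J'$. We show that $\mathcal E_2$ occurs.

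Let $x$ equal $1/(2h)$ on the entries of the matching, and zero elsewhere. Every opposite pair induces the same law of $S$, so $\mathcal Ax=\mathcal A\hat x$. Choose $x'\in Q(Z',J')$ with $\langle E,x'\rangle\le\zeta$. Both $x$ and $x'$ have total mass one.

For rows in group $g$, write $\omega_{ij}=P(X=i|G=g,Y=j)$. Heaviness gives $\langle x,\log\omega\rangle\ge-\log L$. Let $\Omega_{lj}$ be the $\omega$-mass of part $l$ in column $j$. Since $\sum_l\Omega_{lj}\le1$,

$$\langle x',\log\omega\rangle\le\frac1{Lh}\sum_{j\in J'}\sum_{l=1}^L\log\Omega_{lj}\le-\log L.$$

The arrays $x,x'$ have equal column sums, so

$$\langle x-x',\log u\rangle=\langle x-x',\log\omega\rangle\ge0.$$

By (5), $\langle x,c\rangle\ge\langle x',c\rangle$. Applying log-concavity first to $1-F$ and then to $F$, we obtain

$$\prod_{i,j}\big(1-F(c_{ij})\big)^{x_{ij}}\le1-F(\langle x,c\rangle)\le1-F(\langle x',c\rangle)\le1-e^{-\langle E,x'\rangle}\le\zeta.$$

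Thus $\mathcal E_2$ occurs. ∎

### D. Proof of Theorem 2

Suppose that a feasible $u\in\mathcal F(c)$ has $I(S;Y)<\frac12\log2-3\gamma$. Lemma 2 gives $\pi>2\gamma$. We shall find one set of $m$ letters that carries heavy matchings in many groups.

Write $P(j|g)$ for $P_{Y|G}(j|g)$. The information density $\log(P(Y|G)/r_Y)$ has mean $I(G;Y)\le I(S;Y)<1/2$, and its negative part has mean at most $1/e$. Its positive part therefore has mean less than one. By Markov's inequality, $P(Y|G)>Cr_Y$ with probability at most $\gamma$.

Let $\mathcal H$ be the set of $(g,j)$ that have a heavy $z$ and satisfy $P(j|g)\le Cr_j$. Then $\mathcal H$ has probability at least $\gamma$. Assign one heavy index $z(g,j)$ to each of its members, and put

$$\nu_{gz}=\sum_{j:\ (g,j)\in\mathcal H,\ z(g,j)=z}P(j|g).$$

We have $\sum_{g,z}\nu_{gz}\ge\gamma t$. Heaviness also gives $\nu_{gz}/L\le P(Z=z,B=1|G=g)=1/(2m)$, so $m\nu_{gz}/C\le1$.

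Draw $m$ letters independently from $r$. Call $(g,z)$ *hit* if some drawn letter $j$ has $(g,j)\in\mathcal H$ and $z(g,j)=z$. This happens with probability at least

$$1-e^{-m\nu_{gz}/C}\ge\frac{m\nu_{gz}}{2C}.$$

Hence some set $J$, enlarged if necessary to exactly $m$ letters, hits at least $2\delta mt$ pairs $(g,z)$. Each group has at most $m$ hits, so at least $\delta t$ groups have at least $\delta m\ge h$ hits. Within a group, different hits use different letters. By Lemma 4, $\mathcal E(g,J)$ occurs for at least $\delta t$ groups.

For fixed $J$, these events are independent across $g$. The probability that such a set $J$ exists is therefore at most

$$\binom Nm2^t\,m^{-h\delta t/4}\le\Big(\frac{eN}m\Big)^m2^t\,m^{-4amt}\le(2e)^{mt}\,m^{-3amt}.$$

This is at most $m^{-aM}$ once $m_0^a\ge2e$. ∎

## V. The Required Size of the Output Alphabet

### A. Secrets of Fixed Size

The secret alphabet in Theorem 2 grows with $M$. For exact optimality there is an obstruction at every $K$, under a weaker assumption on the start.

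**Theorem 3.** *Let $K,m\ge2$, $M=Km$ and $N\ge m$. Let $c$ have any joint density that is invariant under row permutations. There is a positive source of these sizes on which zero leakage is feasible at $R=\log m$ with $m$ letters, but*

$$\Pr\Big[\inf_{u\in\mathcal F(c)\text{ feasible}}I(S;Y)=0\Big]\le\frac{N^m}{(m!)^K}\le\Big[N\Big(\frac{eK}M\Big)^K\Big]^m.$$

A binary secret can thus require order $M^2$ letters. For $K=10$ and $M=160$, the sizes of the census experiment in [5], the bound at $N=M+1$ is below $10^{-97}$.

*Proof.* Choose distinct zero-sum vectors $\xi_1,\dots,\xi_m\in\mathbb R^K$ with $\|\xi_z\|_1\le\tau\le1/K$, where $\tau$ will be fixed last. Let $X=(Z,V)$ with $Z$ uniform on $[m]$, and set

$$P_{V|Z}(k|z)=\mu_z(k)=\tfrac1K+\xi_z(k),\qquad P_{S|X}(k'|z,k)=\tfrac12\big(\mathbf 1\{k'=k\}+\tfrac1K-\xi_z(k')\big).$$

A release has zero leakage exactly when $P_{V|Y}=\mathbb E[\mu_Z|Y]$. This holds for $Y=Z$. Every feasible release with zero leakage satisfies

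$$H(V|Z)\ge H(X|Y)\ge H(V|Y)=\mathbb EH(\mathbb E[\mu_Z|Y])\ge H(V|Z).$$

By strict concavity, $Y$ determines $Z$. Hence there are distinct letters $j_1,\dots,j_m$ such that column $j_z$ has support exactly $\{z\}\times[K]$.

If the infimum in the theorem is zero, compactness gives such a mechanism in the closure of $\mathcal F(c)$. Take $u\in\mathcal F(c)$ close to it. For each $z$, put $\ell(k)=\log u_{(z,k),j_z}$ and consider the function

$$(z',k)\mapsto\ell(k)+\langle\ell,\xi_z-\xi_{z'}\rangle.$$

It equals $\log u_{(z',k),j_z}$ when $z'=z$. It stays bounded as $u$ approaches the limit, so it eventually exceeds $\log u_{(z',k),j_z}$ for all $z'\ne z$.

For this source, the functions $i\mapsto\sum_{k'}s_{k'i}\beta_{k'}$ are exactly the functions $(z',k)\mapsto b(k)-\langle b,\xi_{z'}\rangle$ with $b\in\mathbb R^K$. The function above is one of them. Subtracting it from (4) and dividing by $\Lambda$, we obtain numbers $\alpha'_{z'k}$ and vectors $b_z$ with

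$$c_{(z',k),j_z}+\alpha'_{z'k}+b_z(k)-\langle b_z,\xi_{z'}\rangle\le0,\quad\text{with equality if }z'=z.\tag{7}$$

By adjusting $\alpha'$ we may assume $b_1=0$. Comparing columns $j_1$ and $j_z$ in rows $(1,k)$ and $(z,k)$ gives

$$\|b_z\|_\infty\le2\|c\|_\infty+\tau\|b_z\|_\infty,$$

so $\|b_z\|_\infty\le4\|c\|_\infty$. Summing (7), we find that for every $k$ and every permutation $\sigma$ of $[m]$,

$$\sum_zc_{(z,k),j_{\sigma(z)}}\le\sum_zc_{(z,k),j_z}+8m\tau\|c\|_\infty.\tag{8}$$

Let $\mathcal G_\tau$ be the event that some distinct $j_1,\dots,j_m$ satisfy all the inequalities (8). These events decrease to $\mathcal G_0$ as $\tau\downarrow0$.

For a fixed tuple of letters, (8) at $\tau=0$ says that the identity solves $K$ assignment problems. Their solutions are almost surely unique, and they are jointly uniform by invariance under row permutations. Therefore

$$\Pr(\mathcal G_0)\le\frac{N(N-1)\cdots(N-m+1)}{(m!)^K}<\frac{N^m}{(m!)^K}.$$

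A sufficiently small $\tau$ proves the first bound. The second follows from $m!\ge(m/e)^m$. ∎

### B. An Upper Bound for the Reachable Family

**Theorem 4.** *Let the entries $e^{c_{ij}}$ be i.i.d. uniform on $[0,1]$, let $0<\eta\le1$, and let $N\ge(M^2/\eta)^{K+3}$. For every source and threshold, with probability at least $3/4$, the closure of $\mathcal F(c)$ contains a mechanism within $\ell_1$ distance $2\eta$ of an optimal one.*

*Proof.* Take an optimal mechanism. As in the treatment of perfect privacy in [14], split each posterior into extreme points of the polytope of posteriors inducing the same law of $S$. This preserves $I(S;Y)$ and does not decrease $I(X;Y)$. Each new posterior has at most $K$ nonzero entries.

Optimizing their weights is a linear program with $M$ equations and one inequality. We may therefore keep at most $M+1$ posteriors $w^l$, with weights $r_l$.

Say that column $j$ *fits* $w^l$ if $|e^{Mc_{ij}}-w^l_i|\le\eta/M$ for all $i$. The density of $e^{Mc_{ij}}$ is at least $1/M$ on $(0,1]$, so each nonzero coordinate fits with probability at least $\eta/M^2$. Each zero coordinate fits with probability $(\eta/M)^{1/M}$. A column thus fits with probability at least $(\eta/M^2)^{K+1}$.

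Reserve a separate set of at least $N/(2M+2)$ columns for each $l$. The probability that some $w^l$ has no fitting column in its set is at most $(M+1)e^{-M^4/(2M+2)}<1/4$.

Choose one fitting column for each $l$, give it the entries $r_le^{Mc_{ij}}$, and set all other columns to zero. This array is within $\eta$ of an optimal mechanism. Rescaling its rows to have sums $p_i$ moves it by at most $\eta$. The result is a limit of mechanisms (4) with $\Lambda=M$. ∎

Applying Theorem 4 at a slightly larger threshold gives feasible mechanisms with nearly optimal leakage. For the sources of Theorem 2, the logarithm of the alphabet size needed by $\mathcal F(c)$ therefore lies between $\Omega(K)$ and $O(K\log M)$. Theorem 4 does not assert that the schedule (2) finds these mechanisms.

## VI. Conclusion

AEM anneals a linear program whose objective is its own initialization. As a consequence, random starts can miss perfect privacy by almost half a bit, even with exponentially many letters and restarts. The same holds for every method that stays in the family (4).

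These are worst-case results. The constants in Theorem 2 are far from practical, and we make no claim about the particular datasets in [5]. The bounds do not cover starts adapted to the source, fresh noise injected during a run, or the solvers in [3], [4]. Whether those solvers have a comparable gap remains open.

## Appendix A. Leakage Estimate

We prove (6). For one step $u\mapsto u^+$, define

$$f_{ij}=\sum_ks_{ki}\log\frac{v_{kj}}{r_jP_S(k)},\qquad g_{ij}=\log\frac{w_{ij}}{p_i}.$$

Then (2) takes the form

$$\log(u^+_{ij}/u_{ij})=\lambda g_{ij}-f_{ij}+\theta_i\tag{9}$$

for some vector $\theta$. The choice of $\lambda$ gives $\lambda\langle u^+,g\rangle=\lambda R$. By data processing, the new leakage satisfies

$$I^+(S;Y)-\langle u^+,f\rangle=D(v^+\|v)-D(r^+\|r)\le D(u^+\|u).$$

Pairing (9) with $u^+$ therefore yields $\langle p,\theta\rangle\ge I^+(S;Y)-\lambda R$.

Let $\bar u=p\otimes r^{(0)}$. We have

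$$\langle\bar u,f\rangle=-\sum_jr^{(0)}_jD(P_S\|P_{S|Y=j})\le0,\qquad \langle\bar u,g\rangle=D(r^{(0)}\|r)-D(\bar u\|u).$$

Pairing (9) with $\bar u$ now gives

$$D(\bar u\|u^+)+R\le(1+\lambda)\big(D(\bar u\|u)+R\big)-I^+(S;Y).$$

Divide the inequality for step $n$ by $\Lambda_n$. The sum over $n$ telescopes and yields (6). ∎

## Appendix B. Linear Programs with Exponential Costs

We prove Lemma 3. As in [11], we decompose according to the optimal basis.

We may assume that $A$ has full row rank $D$. We may also assume that $b=A\hat x$ is not in the span of any $D-1$ columns. Indeed, such points $\hat x$ are dense in the box. By duality, $z^\star$ is lower semicontinuous in $b$, so Fatou's lemma extends the bound to the other points.

For each basis $\mathcal B$ with $A_{\mathcal B}^{-1}b>0$, define the row vector $g^{\mathcal B}=E_{\mathcal B}A_{\mathcal B}^{-1}A$ and the event

$$\mathcal O_{\mathcal B}=\{g^{\mathcal B}\le E\}.$$

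On this event the basis is optimal, and $z^\star=\langle g^{\mathcal B},\hat x\rangle$. These events cover all positive cost vectors.

If two of them occur, complementary slackness makes one dual solution tight on more than $D$ coordinates. This confines $E$ to a null set. The events are therefore almost surely disjoint under any law with a density.

Let $\Pr_\rho$ be the law under which the $E_e$ are independent exponentials with rates $\rho_e=1-\hat x_e/(2\tau)\ge1/2$. Write $g_e^+=\max\{g^{\mathcal B}_e,0\}$, which depends only on $E_{\mathcal B}$ and equals $E_e$ for $e\in\mathcal B$. Integrating out the other coordinates gives

$$
\begin{aligned}
\Pr\nolimits_\rho(\mathcal O_{\mathcal B})
&=\Big(\prod_{e\in\mathcal B}\rho_e\Big)\int_{\mathbb R_+^{\mathcal B}}\exp\Big(-\sum_e\rho_eg_e^+\Big)\,dE_{\mathcal B}\\
&\ge2^{-D}\int_{\mathbb R_+^{\mathcal B}}e^{\langle g^{\mathcal B},\hat x\rangle/(2\tau)}\exp\Big(-\sum_eg_e^+\Big)\,dE_{\mathcal B}\\
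&=2^{-D}\,\mathbb E\big[e^{z^\star/(2\tau)}\mathbf 1_{\mathcal O_{\mathcal B}}\big].
\end{aligned}
$$

The left sides sum to one over $\mathcal B$, which proves the lemma. ∎
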